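# A Short Proof of the Transformation from the Multiple Depot, Multiple Traveling Salesman Problem to a Single ATSP

Claude

*Autonomous unpublished manuscript*

***Abstract*—Oberlin, Rathinam and Darbha showed that a Multiple Depot, Multiple Traveling Salesman Problem with nonnegative costs obeying the triangle inequality reduces exactly to one Asymmetric Traveling Salesman Problem. This note gives a simpler proof, based on one local inequality and one splicing move. It needs no structural properties of optimal tours and no cycle decomposition. Under the same assumptions, with $m$ depots and $n$ targets, the proof converts any tour of the transformed graph, in $n+3m$ steps, into a multiple depot solution of no greater cost. It also shows that the penalty in the transformation need only be as large as the largest edge cost.**

***Index Terms*—Traveling salesman, multiple depot routing, problem transformation, shortcutting.**

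## I. Introduction

The Multiple Depot, Multiple Traveling Salesman Problem (**MDMTSP**) is posed on a set $V$ consisting of $m\ge1$ depots $V_1,\dots,V_m$ and $n$ targets. Travel from $a$ to $b$ costs $C(a,b)\ge0$. The costs may be asymmetric, but they satisfy $C(a,c)\le C(a,b)+C(b,c)$ for all $a,b,c\in V$. Salesman $i$ follows a tour $(V_i,W_i,V_i)$, where $W_i$ is a list of distinct targets. He pays the sum of the costs of its edges, or nothing if $W_i$ is empty. The task is to choose the lists so that

- every target appears in at least one list, and
- the total cost is as small as possible.

The problem arises in routing vehicles with a bounded turning radius, whose travel costs depend on direction. Oberlin, Rathinam and Darbha [1] transformed it into a single Asymmetric Traveling Salesman Problem (**ATSP**), so that existing ATSP solvers can be applied.

The harder half of their theorem is the recovery of the salesmen's tours from an ATSP tour. Their proof first establishes three properties of optimal tours, relying on a large penalty. It then deletes and transfers edges, tracks vertex degrees to obtain a union of cycles, and uses the presence of a depot on each cycle to shortcut the surplus depots.

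This note replaces that argument with two observations. First, if the depot labels are shifted by one at the arrival end of each piece of a tour, the costs can be compared piece by piece, whether or not the tour is optimal. Second, a salesman who ends at someone else's depot can take over that salesman's route.

### A. Literature Review

Bellmore and Hong [2] reduced the single depot problem to a standard TSP by copying the depot. Rao [3] treated two depots. GuoXing [4] treated several depots when the salesmen need not return to their starting points. Recent work on the multiple depot problem gives approximation algorithms for symmetric [5] and asymmetric [6] costs, which is a different question from the exact reduction studied here.

The closest work is [1], which contains the only earlier proof of the theorem known to me. The transformation, the concatenation in Lemma 2.1, and the idea of skipping surplus depots all come from there. Skipping a vertex is the standard shortcut, used for depots in [5] as well. Exchanging successors to join or separate routes is familiar from the patching method of Gilmore and Gomory [7]. The contribution of this note is the proof of Lemma 2.2. No result from these papers is assumed.

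## II. Transformation to a Single ATSP

Write $C(P)$ for the sum of the edge costs along a walk $P$. Reset $C(V_i,V_i)$ to $0$ for each depot, so that an idle salesman pays $C(V_i,V_i)$. This preserves the triangle inequality and the cost of every solution. In particular, *deleting an interior vertex of a walk in $V$ never raises its cost.*

Let $\rho$ be the permutation of $V$ that fixes the targets and moves each depot back by one:

$$\rho(V_1)=V_m,\qquad \rho(V_j)=V_{j-1}\quad(2\le j\le m).$$

The transformed graph of [1] is the complete directed graph on $V$ together with copies $V_1',\dots,V_m'$ of the depots. In the present notation, its costs are

$$
\begin{aligned}
C_T(u,t)&=C(u,t) &&\text{if } u\in V \text{ and } t \text{ is a target},\\
C_T(u,V_j')&=C(u,V_j) &&\text{if } u \text{ is a target or } u=V_j,\\
C_T(V_j',D)&=0 &&\text{if } D \text{ is the depot with } \rho(D)=V_j.
\end{aligned}\tag{1}
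$$

All remaining edges are called *penalized* and cost $M$. An ATSP tour is a directed Hamiltonian cycle of this graph. Denote the optimal costs of the two problems by $C^{opt}_{atsp}$ and $C^{opt}_{mdmtsp}$.

A *step* is a constant-time operation on vertices or linked lists. The following theorem contains Theorem 2.1 of [1], where $M=(m+n)\max C$.

**Theorem 2.1:** *Suppose that $C$ is nonnegative and satisfies the triangle inequality, and that $M\ge\max_{a,b\in V}C(a,b)$. Then $C^{opt}_{atsp}=C^{opt}_{mdmtsp}$, and any optimal ATSP tour yields an optimal MDMTSP solution in $n+3m$ steps.*

There is one lemma for each direction, both under the assumptions of the theorem.

**Lemma 2.1:** *For every MDMTSP solution there is an ATSP tour of no greater cost.*

*Proof:* Delete repeated visits until each target lies in exactly one list $W_i$. This does not raise the cost. Then

$$(V_1,W_1,V_1',\;V_2,W_2,V_2',\;\dots,\;V_m,W_m,V_m',\;V_1)$$

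is an ATSP tour. By (1), each segment $(V_i,W_i,V_i')$ costs $C(V_i,W_i,V_i)$, even if $W_i$ is empty, and the edges between segments are free. ■

**Lemma 2.2:** *Every ATSP tour $H$ can be converted in $n+3m$ steps into an MDMTSP solution of cost at most $C_T(H)$.*

*Proof:* The conversion has two stages.

**1) Cut.** Go once around $H$ from $V_1$, ignoring the copies. Let $W_i$ be the list of targets between $V_i$ and the next depot $D_i$, and set

$$P_i=(V_i,W_i,\rho(D_i)).$$

Each depot occurs once among the $D_i$. Hence

> (∗) each $P_i$ starts at $V_i$, each depot is the end of exactly one $P_i$, and the interiors of these walks partition the targets.

To bound the cost, let $Q$ be the part of $H$ from a vertex $u\in V$ to the next vertex $v\in V$. Then

$$C(u,\rho(v))\le C_T(Q).\tag{2}$$

Indeed, if $Q$ has a penalized edge, then $C_T(Q)\ge M\ge C(u,\rho(v))$. Otherwise, by (1), either $Q=(u,v)$ with $v$ a target, or $Q=(u,V_j',v)$ with $\rho(v)=V_j$. In both cases (2) is an equality.

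The parts $Q$ partition the edges of $H$, and the pairs $(u,\rho(v))$ are exactly the edges of the walks $P_i$. Summing (2) gives $\sum_i C(P_i)\le C_T(H)$.

**2) Splice.** For $i=1,\dots,m$, do nothing if $P_i$ is closed, that is, if it ends at $V_i$. Otherwise, by (∗), another walk $P_h$ ends at $V_i$. Replace

$$P_h=(V_h,A,V_i),\qquad P_i=(V_i,B,D)$$

by

$$P_h=(V_h,A,B,D),\qquad P_i=(V_i,V_i).$$

The new $P_h$ joins the two old walks and skips $V_i$, so the total cost does not rise. The two walks have exchanged ends, so (∗) still holds. The move closes $P_i$ and alters no walk that was already closed. After round $m$, therefore, all walks are closed, and they form an MDMTSP solution.

Stage 1 takes one step for each of the $n+2m$ edges of $H$. It stores the $W_i$ as linked lists and records the end of each walk and the walk ending at each depot. Each of the $m$ rounds of Stage 2 is then one step, with at most one list concatenation and a bounded number of record updates. The total is $n+3m$. ■

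Lemma 2.1 gives $C^{opt}_{atsp}\le C^{opt}_{mdmtsp}$. Lemma 2.2, applied to an optimal tour, produces a solution of cost at most $C^{opt}_{atsp}$. The two optima are therefore equal and this solution is optimal, which proves Theorem 2.1.

## III. Examples

The following examples illustrate the conversion and the two hypotheses. They are not part of the proof.

*The splices and the triangle inequality.* Take three depots, targets $a,b,c$, and the tour

$$H=(V_1,a,V_2',V_3,c,V_1',V_2,b,V_3',V_1).$$

Stage 1 gives

$$P_1=(V_1,a,V_2),\qquad P_2=(V_2,b,V_3),\qquad P_3=(V_3,c,V_1).$$

Round 1 turns $P_3$ into $(V_3,c,a,V_2)$, and round 2 turns it into $(V_3,c,a,b,V_3)$. The other two salesmen are left idle.

Now give cost $0$ to the six edges of the original $P_1,P_2,P_3$, and cost $1$ to all other edges between distinct vertices. These costs violate the triangle inequality. The tour $H$ costs $0$, but every MDMTSP solution has positive cost, since a free visit to $a$ must come from $V_1$ and continue to $V_2$. So the triangle inequality cannot be dropped.

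*The size of the penalty.* Take one depot and one target $t$, with $C(V_1,t)=C(t,V_1)=1$ and loops of cost $0$. Then $C^{opt}_{mdmtsp}=2$. The two ATSP tours, $(V_1,t,V_1',V_1)$ and $(V_1,V_1',t,V_1)$, cost $2$ and $2M$. Here the optima differ for every $M<\max C$, so the bound on $M$ cannot be lowered in general. At $M=\max C$, a tour with penalized edges is optimal, and Lemma 2.2 still converts it correctly.

## IV. Conclusions

For nonnegative costs satisfying the triangle inequality, the correctness of the transformation in [1] follows from concatenation in one direction, and from inequality (2) and at most $m$ splices in the other. The proof retains the bound of $n+3m$ steps and allows any penalty $M\ge\max C$. Because the conversion does not use optimality, its cost guarantee also covers tours returned by ATSP heuristics.

## References

[1] P. Oberlin, S. Rathinam and S. Darbha, "A transformation for a Multiple Depot, Multiple Traveling Salesman Problem," *Proc. American Control Conference*, 2009, doi:10.1109/ACC.2009.5160665.

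[2] M. Bellmore and S. Hong, "Transformation of multisalesman problem to the standard traveling salesman problem," *Journal of the ACM* 21(3) (1974), 500–504.

[3] M. R. Rao, "A note on the multiple traveling salesmen problem," *Operations Research* 28(3) (1980), 628–632.

[4] Y. GuoXing, "Transformation of multidepot multisalesmen problem to the standard travelling salesman problem," *European Journal of Operational Research* 81 (1995), 557–560.

[5] J. Zhao, Y. Liu and M. Xiao, "A $(1+1/\sqrt2)$-approximation for the multiple-depot traveling salesman problem," arXiv:2609.19537, 2026.

[6] M. Christalla and V. Traub, "Approximation algorithms for Asymmetric Multi-Path TSP," arXiv:2611.26188, 2026.

[7] P. C. Gilmore and R. E. Gomory, "Sequencing a one state-variable machine: a solvable case of the traveling salesman problem," *Operations Research* 12(5) (1964), 655–679.
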